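# Growing the Number of Choices makes Min-k Loss SGD Find the Largest Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-$k$ Loss SGD (MKL-SGD) draws $k$ samples and takes a gradient step on the one with the lowest loss. Outliers give its expected update spurious fixed points. We ask which point the random algorithm actually settles on, and answer this for linear regression with arbitrarily corrupted labels. The parameter $k$ acts as an inverse temperature, and the energy of a model is the logarithm of the fraction of samples that it fails to fit. With any constant step size in $(0,2)$ and a suitable logarithmic growth of $k$, the iterates converge almost surely, from every initialization, to the model that fits the most samples. This holds for every outlier fraction below one, and the range of growth rates that we find is sharp. The main tool is the Stein–Tomas restriction theorem.

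## 1 Introduction

This paper concerns linear regression on samples $(x,y)$ with $\|x\|=1$ and losses $f(w)=\frac12(\langle x,w\rangle-y)^2$. Clean samples satisfy $y=\langle x,w^*\rangle$, and a fraction $\epsilon$ are outliers. Shah, Wu and Sanghavi [13] proposed the following way to protect SGD from the outliers. We allow their parameter $k$ to vary with time.

> **Algorithm 1: MKL-SGD**
>
> Start from $w_0$. For $t=0,1,\dots$
> 1. Draw a batch of $k_t$ independent samples.
> 2. Let $(x,y)$ be the sample of lowest loss at $w_t$, taking the first in case of a tie.
> 3. Set $w_{t+1}=w_t-\eta(\langle x,w_t\rangle-y)x$.

Their analysis of the expected update reveals a conflict. A large $k$ reduces the bias near $w^*$, but violates the condition that excludes bad local minima. For consistency they suggest a good initialization and a $k$ larger than the number of outliers.

With a constant step size, however, Algorithm 1 is a Markov chain and can leave a local minimum. We ask how long each minimum holds it, and which one wins. Define the *consensus* of $w$ by
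$$\Gamma(w)=\mathbb P\big(y=\langle x,w\rangle\big).$$
The algorithm leaves $w$ only when all $k$ samples disagree with $w$, so it waits $(1-\Gamma(w))^{-k}$ steps on average. Our main finding is that *this wait is the entire exponential cost of reaching $w^*$: however the outlier labels are arranged, the rest of the journey costs only a factor $e^{o(k)}$.*

**Our Contributions.** Let $\beta=\sup_{w\ne w^*}\Gamma(w)$ be the consensus of the strongest rival to $w^*$.

- We prove a Gibbs law. In a mixture of regressions with heaviest component $w^*$, the long-run fraction of time spent near another component $v$ is $\big(\frac{1-\Gamma(w^*)}{1-\Gamma(v)}\big)^ke^{o(k)}$ (Theorem 1).
- We prove linear convergence from every initialization for horizons between $(1-\beta)^{-k}e^{o(k)}$ and $o(\epsilon^{-k})$. Both exponents are sharp. The convergence bound also holds on finite datasets (Theorem 2).
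- We determine, up to the endpoints, which logarithmic schedules $k_t$ give almost sure convergence to $w^*$ (Theorem 3). Such schedules exist whenever $\beta<1-\epsilon$. For example, 3% clean data suffice if no wrong model fits more than 2%.

These theorems assume dimension $d\ge11$. They extend to smaller $d$ after appending random features, and without this change Theorem 3 is false for $d=1$.

## 2 Related Work

**Loss-based sample selection.** Shah et al. [13] exclude bad stationary points for isotropic quadratic losses when the worst-case probability of selecting an outlier, $1-(1-\epsilon)^k$, is small enough. Haddock, Ma and Rebrova [5] extend the algorithm to general quantiles. Their deterministic guarantee needs $k$ to exceed the number of outliers and excludes the minimum rule. Their small-sample bound depends on the probability of selecting an outlier, and is made explicit under a warm start. In our setting the initialization is arbitrary and most selected samples may be outliers.

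**Quantile Kaczmarz methods.** These methods, introduced in [6], reject equations with large residuals. Cai et al. [3] show that for small $\epsilon$, batches of order $\log T/\log(1/\epsilon)$ are necessary and sufficient over $T$ steps. Our term $T\epsilon^k$, and the device of stopping at the first bad batch, parallel theirs. Battaglia et al. [2] reach about 7% adversarial corruption in the streaming model, and [16] obtains an infinite horizon by reusing fixed batches.

**Robust linear regression.** SGD on the $\ell_1$ loss handles oblivious corruptions [11]. It tolerates any rate below $1/2$ for adversarial values and any rate below one for symmetric oblivious values [8]. RANSAC [4] and list-decodable regression [9] handle a majority of arbitrary outliers by generating many candidates. To our knowledge, no earlier guarantee covers this regime for an SGD-type method with one iterate and an arbitrary start. The results in [2, 8] are stronger than ours in two ways: their adversary may react to the iterates, and their bounds are polynomial in $d$.

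**Metastability and annealing.** Theorem 3 is modelled on Hajek's characterization of cooling schedules [7]. Azizian et al. [1] obtain a Gibbs law for SGD as the step size vanishes, with energies defined by a variational problem. Here the step size is fixed and the energies are explicit. Our test function, a high power of a function vanishing on the boundary of a region, is a device from the theory of elliptic and parabolic equations [10].

## 3 Problem Setup

Samples have law $\mu$ on $\mathbb S^{d-1}\times\mathbb R$. Write $b=y-\langle x,w^*\rangle$ and $\epsilon=\mu(b\ne0)\in(0,1)$. Let $\sigma$ be the uniform probability measure on the sphere.

**Assumption 1 (Spread features).** There is a $K$ such that, for every Borel set $E\subset\mathbb S^{d-1}$,
$$\mu(x\in E)\le K\sigma(E),\qquad \mu(x\in E,\ b=0)\ge\sigma(E)/K.$$

**Assumption 2 (Size of the corruptions).** For some $\alpha\in(0,1)$, $\ \mathbb E\big[|b|^\alpha+|b|^{-\alpha};\,b\neq0\big]<\infty$.

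The corrupted labels may depend on $x$ in any measurable way, and need not have a density. Examples include all corruptions with $0<\delta\le|b|\le M$, Gaussian or Cauchy labels, and finite mixtures of noiseless regressions.

A sample fits two distinct points $w,w'$ only if $x\perp w-w'$, which has probability zero. Hence $\sum_w\Gamma(w)\le1$ and $\beta\le\epsilon$.

We make both assumptions throughout, fix $\eta\in(0,2)$, and take $d\ge11$ unless stated otherwise. Constants, $o(k)$ terms and the meaning of "large $k$" may depend on $\mu$, $d$ and $\eta$, but never on $w_0$.

**Streaming setting:** Batches are drawn from $\mu$.

**Finite-sample setting:** Batches are drawn from a law $\nu$ on $\mathbb S^{d-1}\times\mathbb R$ that is *$k$-close* to $\mu$. This means that $|\nu(P)-\mu(P)|\le k^{-d}$ for every intersection $P$ of at most five open or closed half-spaces.

For the empirical law of $n$ independent samples, the expected supremum of this discrepancy is at most $C_d/\sqrt n$ by the VC inequality [15, §8.3]. So a dataset of any size $n\ge k^{3d}$ is $k$-close with probability $1-O(k^{-d/2})$. All our lemmas hold uniformly over $k$-close laws, including $\mu$ itself. The quantities $\epsilon,\Gamma,\beta$ always refer to $\mu$.

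## 4 Understanding MKL-SGD

In this section $k$ is fixed and large. Translate so that $w^*=0$. The residual at $w$ is $r=\langle x,w\rangle-b$, and the next iterate is $w_+=w-\eta rx$. To *rescale at $w$* means to divide $w$ and every $b$ by $\|w\|$, which commutes with the algorithm. A batch is *dirty* if all its samples are outliers.

### 4.1 Very near and very far from $w^*$

Fix any constant $A\ge2+4/\alpha$, and put
$$\mathcal A=\{k^{-A}\le\|w\|\le k^A\},\qquad \mathcal B=\{\|w\|<k^{-A}/2\}.$$
Outside the annulus $\mathcal A$, only dirty batches do harm.

**Lemma 1.** There is a $c_0>0$ such that for all $w\notin\mathcal A$,
$$\mathbb E\big[\|w_+\|^2;\ \text{the batch is not dirty}\big]\le(1-c_0/k^2)\|w\|^2.$$

### 4.2 Crossing the outliers

At a typical point of $\mathcal A$, the relative step length is about $1/k$. An outward drift of the same order would make crossing $\mathcal A$ exponentially unlikely in $k$. The drift is much smaller if the residual has an approximately smooth density near zero. We show that this holds along most rays, whatever the labels are.

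Set
$$L=\log^2k,\qquad \tau=k^{-2.02},\qquad \omega=k^{-0.49}.$$
Write $b_\pm$ for the positive and negative parts of $b$. Call $w\ne0$ *regular* if, after rescaling at $w$, each $g\in\{1,x_1,\dots,x_d,b_+,b_-\}$ admits a function $p_g\in C^2(\mathbb R)$ with $|p_g|,|p_g'|,|p_g''|\le L$ and
$$\Big|\mathbb E_\nu[g;\,r\in I]-\int_Ip_g\Big|\le\tau\quad\text{for all intervals }I\subset[-1,1].\tag{1}$$
Call a unit vector $u$ *good* if every $w$ with $k^{-A}/2\le\|w\|\le2k^A$ and $\big\|w/\|w\|-u\big\|\le2\omega$ is regular.

**Lemma 2.** All directions outside a set of $\sigma$-measure $O(1/\log k)$ are good.

The algorithm can follow a good ray to the origin at subexponential cost, even where its drift points outward.

**Lemma 3.** Let $u$ be good, $0<\|w_0\|\le k^A$ and $\big\|w_0/\|w_0\|-u\big\|\le\omega$. Then the iterates enter $\mathcal B$ within $k^3$ steps with probability at least $\exp(-Ck^{0.99}\log k)$.

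One step suffices to get near a good ray. For nonempty $S\subset\mathbb R^d\setminus\{0\}$, write $\beta_S=\sup_S\Gamma$.

**Lemma 4.** Fix a set $S$ that is closed in $\mathbb R^d\setminus\{0\}$. Uniformly over $w_0\in S$ with $\|w_0\|\le k^A$, the iterates enter $\mathcal B$ within $k^3+1$ steps with probability at least $(1-\beta_S)^ke^{-o(k)}$.

This determines where the algorithm spends its time. Let
$$\Pi_k(S)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb P(w_t\in S).$$

**Theorem 1 (Gibbs law).** In the streaming setting, the following hold for every initialization.

(a) If $S$ is compact and $w^*\notin S$, then $\Pi_k(S)\le\big(\epsilon/(1-\beta_S)\big)^ke^{o(k)}$.

(b) Suppose that $\beta\le1-\epsilon$, and that Assumptions 1–2 also hold with a point $v\ne w^*$ in place of $w^*$. Then for every sufficiently small closed ball $S$ centred at $v$,
$$\lim_{k\to\infty}\frac1k\log\Pi_k(S)=\log(1-\Gamma(w^*))-\log(1-\Gamma(v)).$$

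**Effect of $\eta$:** The exponent does not depend on the step size. Nor does it depend on the distance from $v$ to $w^*$, or on the outliers that lie between them.

**Effect of $d$:** In one dimension, leaving a bad minimum can require many unlikely steps, and the annealing of Section 5 fails. Appending random features until the dimension is 11 removes the obstruction. Proposition 1 in the Appendix gives both statements.

## 5 Convergence Rates

**Theorem 2 (Linear convergence from any initialization).** There are $c>0$ and $q_k=(1-\beta)^ke^{-o(k)}$ such that, for large $k$, in either setting, and for all $w_0$ and $T$,
$$\mathbb P\Big(\|w_T-w^*\|>e^{-cT/k^2}\|w_0-w^*\|\Big)\le4e^{-q_kT}+2T\epsilon^k.\tag{2}$$
In the streaming setting, for $T\ge1$, the supremum of the left side over $w_0$ is at least
$$\max\big\{(1-(1-\beta)^k)^T,\ 1-(1-\epsilon^k)^T\big\}.$$

The first term in (2) accounts for being held by a rival, and the second for being knocked away from $w^*$. Both are small over an exponentially wide range of horizons when $\beta<1-\epsilon$.

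Increasing $k$ keeps the algorithm in this range forever. For $\gamma\in(0,1)$, let
$$k_t=\left\lceil\frac{\log(t+2)}{\log(1/(1-\gamma))}\right\rceil.\tag{3}$$

**Theorem 3 (Sharp annealing schedule).** Run MKL-SGD in the streaming setting with schedule (3).

(a) If $\beta<\gamma<1-\epsilon$, there is a $c>0$ such that from every initialization, almost surely,
$$\|w_t-w^*\|\le\exp(-ct/\log^2t)\quad\text{for all large }t.$$

(b) If $\gamma>1-\epsilon$, then from every initialization, $w_t\to w^*$ has probability zero.

(c) If $\gamma<\beta$, there is a $w_0\ne w^*$ from which the algorithm never moves with positive probability.

So the schedule succeeds when $\gamma$ separates the consensus of $w^*$ from that of every rival. No algorithm can allow $\beta=1-\epsilon$, as an equal mixture of two regressions shows. Since $\beta\le\epsilon$, the single choice $k_t=\lceil\log_2(t+2)\rceil$ works for every $\epsilon<1/2$.

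## 6 Conclusion and Future Work

For linear regression, MKL-SGD with a constant step size behaves like simulated annealing for the maximum consensus problem. It recovers $w^*$ exactly without a warm start or a clean majority.

These are asymptotic results. The threshold on $k$ that our proof gives is very large, we do not track its dependence on $d$, and we make no claim of practical efficiency. The clean labels must be exact, and the outlier law must not change during the run. The behaviour for $2\le d\le10$ without added features remains open, as do the endpoints $\gamma=\beta$ and $\gamma=1-\epsilon$.

## 7 Appendix

Throughout, $k$ is large and $w^*=0$. We write $X\lesssim Y$ for $X\le(\log k)^CY$.

### 7.1 Proofs and supporting lemmas

#### 7.1.1 Proof of Lemma 1

A batch that is not dirty leaves $w=0$ unchanged. For $w\ne0$, rescale at $w$ and put $a=\langle x,w\rangle$ and $c_1=\eta(2-\eta)/2$. Then
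$$\|w_+\|^2=1-2c_1a^2+2\eta(1-\eta)ab+\eta^2b^2\le1-c_1a^2+Cb^2.$$
If the batch contains a clean sample, the chosen sample has $|r|\le1$, and hence $|b|\le2$. The expectation in the lemma is therefore at most
$$1-c_1\,\mathbb E\min_{j\le k}\langle x_j,w\rangle^2+Ck\,\mathbb E_\nu[b^2;\,|b|\le2].$$

By Assumption 1, $\nu(|a|\le c/k)\le1/(2k)$ for a small $c$. So the expected minimum is at least $c^2/(2k^2)$.

Also, $\mathbb E_\nu[b^2;|b|\le2]\le k^{-4}+4\nu(k^{-2}<|b|\le2)$. In the original scale the last event implies $|b|>k^{A-2}$ if $\|w\|>k^A$, and $0<|b|\le2k^{-A}$ if $\|w\|<k^{-A}$. Its probability is $O(k^{-4})$ by Assumption 2, Markov's inequality and closeness. The last term in the display is thus $O(k^{-3})$. ∎

#### 7.1.2 Proof of Lemma 2

We use two classical results.

*Stein–Tomas theorem* [14, Ch. IX]. Let $Q=2(d+1)/(d-1)$ and $\Psi(z)=\int G(x)e^{i\langle x,z\rangle}d\sigma(x)$. Then $\|\Psi\|_{L^Q(\mathbb R^d)}\le C_d\|G\|_{L^2(\sigma)}$.

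*Esseen's inequality* [12, Ch. V]. Let $H$ be a finite positive measure on $\mathbb R$, and let $p$ be a real, bounded, continuous, integrable function with the same total mass. For every interval $I$ and every $T>0$,
$$\Big|H(I)-\int_Ip\Big|\le C\int_{-T}^T\frac{|\hat H(\xi)-\hat p(\xi)|}{|\xi|}\,d\xi+\frac{C\|p\|_\infty}T.$$

Cover $[k^{-A}/2,2k^A]$ by $O(\log k)$ intervals $[R,2R]$. Fix one, and divide $w$ and $b$ by $R$. Let $g$ be one of the functions $1$, $1+x_i$ and $\min(b_\pm,4)$, all of which take values in $[0,4]$. Define
$$\chi(w,\xi)=\mathbb E_\mu\big[g\,e^{i\xi(\langle x,w\rangle-b)}\big],\qquad M_u(\xi)=\sup_{w\in\mathcal T_u}|\chi(w,\xi)|,$$
where $\mathcal T_u=\{w:1\le\|w\|\le2,\ \|w/\|w\|-u\|\le2\omega\}$. The constants below do not depend on $R$.

**Step 1: Fourier decay on an average tube.** Fix $|\xi|\ge2$. We have $\chi(w,\xi)=\Psi(\xi w)$, where $G(x)$ is the density of $x$ multiplied by $\mathbb E[ge^{-i\xi b}\mid x]$. The labels enter only through $G$, and $|G|\le4K$.

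Let $\kappa$ be a Schwartz function whose Fourier transform is $1$ on the unit sphere, so that $\Psi=\Psi*\kappa$. For any function $F$ write $F^\sharp(z)=\sup_{\|z'-z\|\le1}|F(z')|$. Then $\Psi^\sharp\le|\Psi|*\kappa^\sharp$. Young's inequality and Stein–Tomas give $\|\Psi^\sharp\|_Q\le C$.

Since $\Psi^\sharp\ge|\Psi(z)|$ on the unit ball about $z$,
$$M_u(\xi)^Q\le C\int_{\operatorname{dist}(z,\,\xi\mathcal T_u)\le1}\Psi^\sharp(z)^Q\,dz.$$
A given $z$ lies in this region only if $u$ is within $2\omega+2/|\xi|$ of the direction of $z/\xi$. By Fubini, $\int M_u(\xi)^Qd\sigma(u)\le C(\omega+1/|\xi|)^{d-1}$.

For $d\ge11$ we have $(d-1)/Q\ge25/6$. Hölder's inequality now gives
$$\int M_u(\xi)\,d\sigma(u)\le C\Big(\omega+\frac1{1+|\xi|}\Big)^{25/6}.\tag{4}$$
This bound is trivial for $|\xi|<2$.

**Step 2: discarding directions.** Put
$$J_1(u)=\int_{|\xi|\le2/\omega}(1+|\xi|)^2M_u(\xi)\,d\xi,\qquad J_2(u)=\int_{1/\omega\le|\xi|\le k^3}\frac{M_u(\xi)}{|\xi|}\,d\xi.$$
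By (4), $\int J_1\,d\sigma\le C$ and $\int J_2\,d\sigma\le C\omega^{25/6}\log k\le Ck^{-2.04}$.

Fix a small $c>0$. By Markov's inequality, $J_1(u)\le cL$ and $J_2(u)\le c\tau$ outside a set of measure $O(1/L)$. The union of these sets over $R$ and $g$ has measure $O(1/\log k)$.

**Step 3: the remaining directions are good.** Let $w\in\mathcal T_u$ and $H(I)=\mathbb E_\mu[g;r\in I]$. Choose a smooth even $\theta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define $p$ by $\hat p(\xi)=\theta(\omega\xi)\chi(w,\xi)$.

Then $p$ is the convolution of $H$ with a real Schwartz function of integral one, and $|p|,|p'|,|p''|\le J_1(u)\le cL$. Esseen's inequality with $T=k^3$ gives
$$\Big|H(I)-\int_Ip\Big|\le C\big(J_2(u)+k^{-3}J_1(u)\big)\le2Cc\tau.$$

On $|r|\le\|w\|$ we have $|b|\le4$, so the truncation of $b_\pm$ has no effect. Rescaling from $\|w\|\in[1,2]$ to $\|w\|=1$ changes these bounds by constant factors. Replacing $\mu$ by $\nu$ costs $O(k^{-d})$, because $\mathbb E[g;r\in I]=\int_0^4\mathbb P(g>s,\,r\in I)\,ds$. Finally, $x_i=(1+x_i)-1$. For small enough $c$ we obtain (1). ∎

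#### 7.1.3 The chosen sample at a regular point

Rescale at a regular point $w$, and put $s_0=L/k$ and $s_1=1/(4Lk)$. Let $\mathbb E'$ denote expectation over the chosen sample, restricted to the event $|r|\le s_0$. Put $U=\mathbb E'(rb)_+$.

**Lemma 5.**

(a) The chosen sample has $|r|>s_0$ with probability at most $e^{-cL}$.

(b) For every unit vector $e\perp w$, it lies in $\mathcal E_e=\{b=0,\ s_1/2\le r\le s_1,\ \langle x,e\rangle\ge1/2\}$ with probability $\gtrsim1$. In particular, $\mathbb E'r^2\gtrsim k^{-2}$.

(c) $\|\mathbb E'[rx]\|+|\mathbb E'[rb]|\lesssim k^{-2}$.

(d) $|\mathbb E'[rb]|\lesssim\tau+k^{0.06}U^2$.

Part (d) says that outliers cannot create radial drift without also supplying radial noise.

*Proof.* (a) Assumption 1 gives $\nu(|r|\le s_0)\ge cs_0$, and $(1-cs_0)^k\le e^{-cL}$.

(b) The chosen sample has law $\pi(|r|)\,d\nu$, where
$$\pi(s)=\sum_{j=1}^k\nu(|r|>s)^{j-1}\,\nu(|r|\ge s)^{k-j}.$$
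This function is nonincreasing and at most $k$. By (1), $\nu(|r|\le s_1)\le2Ls_1+\tau\le1/k$, so $\pi\ge k/3$ on $[0,s_1]$. Assumption 1 gives $\nu(\mathcal E_e)\ge cs_1$, which proves (b).

(c) Write $\pi(|r|)\mathbf 1\{|r|\le s_0\}=\int_0^k\mathbf 1\{r\in I_t\}\,dt$, where each $I_t\subset[-s_0,s_0]$ is a symmetric interval. On $I_t$ we have $r_\pm=\int_0^{s_0}\mathbf 1\{\pm r>s\}\,ds$. So by (1), $\mathbb E_\nu[gr;r\in I_t]$ is within $2s_0\tau$ of $\int_{I_t}sp_g(s)\,ds$. By symmetry, this integral has absolute value at most $s_0^3(|p_g'(0)|+Ls_0)$. Hence
$$|\mathbb E'[gr]|\lesssim k^{-2}|p_g'(0)|+\tau,\tag{5}$$
and (c) follows from $|p_g'|\le L$.

(d) Let $g=b_\pm$, and use the matching sign below. We have
$$U\ge\frac k3\cdot\frac{s_1}2\,\mathbb E_\nu\big[g;\ \pm r\in[s_1/2,s_1]\big]\ge\frac{ks_1}6\Big(\frac{s_1}2\big(p_g(0)-Ls_1\big)-\tau\Big).$$
Therefore $p_g(0)\lesssim kU+1/k$.

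Put $\delta=k^{-0.02}$, so that $\tau=\delta k^{-2}$. Since $g\ge0$, the integrals of $p_g$ over $[0,\delta]$ and $[-\delta,0]$ are both at least $-\tau$. Taylor's formula then gives
$$|p_g'(0)|\le\frac{2p_g(0)}\delta+\frac{L\delta}3+\frac{2\tau}{\delta^2}\lesssim\frac{kU}\delta+\delta.$$
Insert this in (5), and use $U/(k\delta)\le\delta k^{-2}+\delta^{-3}U^2$. ∎

#### 7.1.4 Proof of Lemma 3

Set $\lambda=k^{0.985}$, $m=k^{0.005}$ and $\zeta=1/(k\omega)$, so that $\lambda k^{-2}=m\zeta^2\le\zeta$. Define
$$\phi(w)=\|w\|^{-\lambda}\,\frac{\langle w,u\rangle-(1-\omega^2)\|w\|}{\omega^2},\qquad \Phi=(\phi_+)^m.$$
The function $\phi$ is positive exactly where $\|w/\|w\|-u\|<\sqrt2\,\omega$. We claim that at every regular $w$ with $\phi(w)>0$,
$$\mathbb E'\,\Phi(w_+)\ge(1+k^{-2})\,\Phi(w).\tag{6}$$

**Step 1: the increment.** Since $\phi$ is homogeneous, we may rescale at $w$. Let
$$\rho=\phi(w)=1-\frac{\|w-u\|^2}{2\omega^2}\in(0,1].$$
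Work on the event $|r|\le s_0$, where $|b|\le2$. We have $\|w_+\|^2=1-2Y$ with
$$Y=\eta rb+\eta(1-\eta/2)r^2.$$
Put $V=\|w_+\|^{-\lambda}-1$. Convexity gives $V\ge\lambda Y$. Since $\lambda s_0\to0$, we also have $|V|\le2\lambda|Y|\le1$.

Using $\|w_+\|=1-\eta r\langle x,w\rangle+O(r^2)$, we get $\phi(w_+)=(\rho+X)(1+V)$, where
$$X=\omega^{-2}\big(\eta r\langle x,z\rangle+O(r^2)\big),\qquad z=(1-\omega^2)w-u,\qquad\|z\|\le2\omega.$$
Thus $|X|\lesssim\zeta$, and Lemma 5(c) gives $|\mathbb E'X|\lesssim\zeta^2$. Write
$$\Delta=\phi(w_+)-\rho=\rho V+X(1+V),\qquad D=\mathbb E'(\Delta_+)^2.$$

**Step 2: the first moment.** From $V\ge\lambda\eta rb$ we get $\rho\lambda\eta(rb)_+\le\Delta_++2|X|$. Taking expectations and squaring,
$$(\rho\lambda U)^2\lesssim D+\zeta^2.\tag{7}$$
By Lemma 5(b) and (d), for some $C$,
$$\mathbb E'V\ge\lambda\,\mathbb E'Y\ge L^{-C}\lambda k^{-2}-L^C\lambda k^{0.06}U^2.$$
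Next, $\mathbb E'|rb|=2U-\mathbb E'[rb]$, so Lemma 5(c) gives $\mathbb E'|Y|\lesssim U+k^{-2}$. Hence
$$\rho\,\mathbb E'|XV|\lesssim\zeta\rho\lambda(U+k^{-2})\lesssim\zeta^2+(\rho\lambda U)^2.$$
Combining these estimates with (7) and $k^{0.06}\le\lambda$, and enlarging $C$, we obtain
$$\rho\,\mathbb E'\Delta\ge L^{-C}\rho^2\lambda k^{-2}-L^C(D+\zeta^2).\tag{8}$$

**Step 3: absorbing the error.** If $\rho\ge1/2$, half of the first term in (8) exceeds $L^C\zeta^2$, because $\lambda k^{-2}=m\zeta^2$.

If $\rho<1/2$, then $\|w-u\|>\omega$. The component of $z$ orthogonal to $w$ has length at least $\omega/2$, while $|\langle z,w\rangle|=\omega^2\rho\le\omega^2$. Let $e$ be the direction of the orthogonal component. On $\mathcal E_e$ we have $V\ge0$ and $X\gtrsim\zeta$, so $\Delta\gtrsim\zeta$. Lemma 5(b) gives $D\gtrsim\zeta^2$.

Since $m$ exceeds every fixed power of $L$, in both cases
$$\rho\,\mathbb E'\Delta+\tfrac{m-1}2D\ge\tfrac12L^{-C}\rho^2\lambda k^{-2}\ge\rho^2k^{-2}.$$
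For $m\ge2$ and all real $t$, $\ (1+t)_+^m\ge1+mt+\frac{m(m-1)}2(t_+)^2$. Apply this with $t=\Delta/\rho$, and use Lemma 5(a):
$$\frac{\mathbb E'\Phi(w_+)}{\Phi(w)}\ge1-e^{-cL}+mk^{-2}\ge1+k^{-2}.$$
This proves (6).

**Step 4: stopping.** Return to the original scale, and assume $w_0\notin\mathcal B$. Kill the chain, setting $\Phi=0$, if it chooses a sample with $|r|>s_0\|w_t\|$. Stop it when it is killed, when $\phi\le0$, when it enters $\mathcal B$, or when $\|w_t\|>2k^A$. Before stopping, every iterate is regular because $u$ is good. By (6), the stopped process $(1+k^{-2})^{-t}\Phi(w_t)$ is a submartingale.

Put $\Lambda=m(\lambda-1)\le k^{0.99}$. We have three bounds:

- Initially, $\Phi(w_0)\ge2^{-m}k^{-A\Lambda}$.
- Up to and including the stopping time, $\Phi\le\Phi_{\max}:=(4k^A)^\Lambda$.
- At an exit with $\|w_t\|>2k^A$, $\ \Phi\le(2k^A)^{-\Lambda}\le\Phi(w_0)/4$.

Let $P$ be the probability of entering $\mathcal B$ by time $k^3$. Evaluating the submartingale at that time gives
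$$\Phi(w_0)\le P\,\Phi_{\max}+\tfrac14\Phi(w_0)+e^{-k/2}\Phi_{\max}.$$
Since $\Phi_{\max}/\Phi(w_0)=\exp(O(k^{0.99}\log k))$, the lemma follows. ∎

#### 7.1.5 Proof of Lemma 4

Let $\beta_S(s)=\sup_{w\in S}\mu(|\langle x,w\rangle-b|\le s\|w\|)$. We first show that $\beta_S(s)\downarrow\beta_S$ as $s\downarrow0$.

Take $w_j\in S$ and $s_j\to0$. Pass to a subsequence with $w_j/\|w_j\|\to v$ and $\|w_j\|\to R\in[0,\infty]$. Suppose a sample satisfies $|\langle x,w_j\rangle-b|\le s_j\|w_j\|$ infinitely often. If $0<R<\infty$, it fits the point $Rv\in S$ exactly. If $R=\infty$, then $\langle x,v\rangle=0$. If $R=0$, then $b=0$ and again $\langle x,v\rangle=0$. The last two events are null, so the reverse Fatou lemma proves the claim.

Now fix a small $s>0$ and let $v=w_0/\|w_0\|$. For $t\in[0,s]$ and a unit vector $e\perp v$, a clean sample with $x=tv-\sqrt{1-t^2}\,e$ sends $v$ to
$$(1-\eta t^2)v+\eta t\sqrt{1-t^2}\,e.$$
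The directions of these points cover a cap whose radius depends only on $s$ and $\eta$. By Lemma 2, for large $k$ this cap contains a good direction $u$. Let $x_0$ be a feature that produces it.

Every clean sample with $\|x-x_0\|\le c\omega$ has $|r|\le2s\|w_0\|$. It also sends $w_0$ to a nonzero point of no larger norm whose direction is within $\omega$ of $u$. These samples have $\nu$-measure at least $c'\omega^{d-1}-k^{-d}\ge k^{-d}$.

With probability at least $k^{-d}(1-\beta_S(2s)-k^{-d})^{k-1}$, the first sample of the batch is of this kind and all the others have $|r|>2s\|w_0\|$. Lemma 3 then applies to $w_1$. Take $\frac1k\log$ of the resulting bound, let $k\to\infty$, and then let $s\to0$. ∎

#### 7.1.6 The censored chain

The *censored chain* $\hat w_t$ follows Algorithm 1, except that a dirty batch sends it to $0$, where it stays. It agrees with $w_t$ until the first dirty batch. Put $h=k^3+2$.

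**Lemma 6.**

(a) If $\|\hat w_0\|<R\le k^{-A}$, then $\mathbb P(\exists t:\|\hat w_t\|\ge R)\le\|\hat w_0\|^2/R^2$.

(b) Let $S$ be as in Lemma 4, and let $N_S$ be the total number of visits of $\hat w_t$ to $S\cap\mathcal A$. There is a $q=(1-\beta_S)^ke^{-o(k)}$ such that $\mathbb P(N_S>jh)\le(1-q)^j$ for all integers $j\ge0$ and every start.

*Proof.* By Lemma 1, $\|\hat w_t\|^2$ is a nonnegative supermartingale until the norm reaches $R$. This gives (a).

From a point of $S\cap\mathcal A$, the censored chain enters $\mathcal B$ in fewer than $h$ steps with at least the probability given by Lemma 4. By (a), it then avoids $\mathcal A$ forever with probability at least $3/4$. Apply the strong Markov property at every $h$-th visit to obtain (b). ∎

#### 7.1.7 Proof of Theorem 1

(a) For large $k$ we have $S\subset\mathcal A$. Split the trajectory at the dirty batches. Each piece is an initial segment of a censored chain, so by Lemma 6 it visits $S$ at most $h/q$ times in conditional expectation. The expected number of pieces beginning before time $T$ is at most $1+T\epsilon^k$. Hence $\Pi_k(S)\le\epsilon^kh/q$.

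(b) Since $\Gamma(v)>0$ and $\sum_w\Gamma(w)\le1$, a small ball $S$ about $v$ has $\beta_S=\Gamma(v)$. So (a) gives the upper bound.

For the lower bound, we first confine the iterates. Every step satisfies $\|w_+\|\le\|w\|+2\max_j|b_j|$. Use Lemma 1 and Jensen's inequality when $\|w\|>k^A$ and the batch is not dirty, and use this crude bound otherwise. With Assumption 2 we obtain
$$\mathbb E\|w_+\|^\alpha\le(1-c/k^2)\|w\|^\alpha+k^C\quad\text{for all }w.$$
So there is a constant $A'$ such that $\mathbb P(\|w_t-v\|\le k^{A'})\ge3/4$ for all large $t$.

Enlarge $A'$ if necessary, and apply Lemmas 4 and 6(a) with centre $v$ and exponent $A'$. The strongest rival of $v$ has consensus $1-\epsilon$. From within distance $k^{A'}$ of $v$, the chain therefore comes within $k^{-A'}/2$ of $v$ in fewer than $h$ steps with probability at least $q'=\epsilon^ke^{-o(k)}$.

Let $H=\lfloor(1-\Gamma(v))^{-k}/4\rfloor$. The chain then remains in $S$ for $H$ further steps with probability at least $1/2$. Indeed, a batch that is dirty for $v$ occurs during these steps with probability at most $1/4$, and the censored chain escapes with probability at most $1/4$.

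Let $F_t$ be the event that $w_t\notin S$ but $w_s\in S$ for all $s\in[t+h,t+H]$. For large $t$,
$$\mathbb P(F_t)\ge\tfrac12q'\big(\tfrac34-\mathbb P(w_t\in S)\big).$$
If $F_t$ and $F_{t'}$ both occur and $t<t'\le t+H$, then $t'<t+h$. Consequently
$$\sum_{t=s-H}^{s-h}\mathbf 1_{F_t}\le h\,\mathbf 1\{w_s\in S\}.$$
Taking expectations and averaging over $s$ gives $h\,\Pi_k(S)\ge\frac12(H-h)q'\big(\frac34-\Pi_k(S)\big)$. Thus
$$\Pi_k(S)\ge\min\Big\{\frac12,\ \frac{(H-h)q'}{8h}\Big\}.$$
Since $\epsilon\le1-\Gamma(v)$, this is at least $\big(\epsilon/(1-\Gamma(v))\big)^ke^{-o(k)}$. ∎

### 7.2 Additional results and proofs for Section 5

#### 7.2.1 Proof of Theorem 2

A dirty batch occurs in the first $T$ steps with probability at most $T(\epsilon+k^{-d})^k\le2T\epsilon^k$. So it suffices to study the censored chain, and we may assume $w_0\ne0$.

Let $N_t$ count its visits to $\mathcal A$ before time $t$. A batch that is not dirty has chosen residual $|r|\le\|w\|$, so $\|\hat w_{t+1}\|\le3\|\hat w_t\|$ always. Together with Lemma 1, this shows that
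$$Z_t=\frac{\|\hat w_t\|^2}{\|w_0\|^2}\,(1-c_0/k^2)^{-t}\,10^{-N_t}$$
is a supermartingale.

Put $a=c_0T/k^2$. By Markov's inequality, $\mathbb P(Z_T>e^{a/4})\le e^{-a/4}$. By Lemma 6(b) with $S=\mathbb R^d\setminus\{0\}$,
$$\mathbb P(N_T>a/10)\le\exp\big(1-qa/(10h)\big).$$
With $q_k=q/k^6$, these two probabilities sum to at most $4e^{-q_kT}$. Outside both events,
$$\|\hat w_T\|^2\le e^{-a}\,e^{a/4}\,10^{a/10}\,\|w_0\|^2\le e^{-a/2}\|w_0\|^2.$$
This proves (2).

The first lower bound is trivial if $\beta=0$. Otherwise $\beta$ is attained at some $v\ne0$, because $\sum_w\Gamma(w)\le1$. Started at $v$, the chain stays there for $T$ steps with probability $(1-(1-\beta)^k)^T$.

For the second, start at $0$. The first dirty batch moves the chain away. It almost surely never returns exactly, since a step from $w\ne0$ to $0$ requires $x$ to be parallel to $w$. ∎

#### 7.2.2 Proof of Theorem 3

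The times with $k_t=k$ form an interval $[t_k,t_{k+1})$. Its length $T_k$ and its left endpoint $t_k$ are both of order $(1-\gamma)^{-k}$.

(a) Since $\gamma>\beta$, the product $q_kT_k$ grows exponentially. Since $\epsilon<1-\gamma$, the product $T_k\epsilon^k$ decays exponentially. The bound (2) is uniform in the starting point, so it applies to each interval. By Borel–Cantelli, almost surely,
$$\|w_{t_{k+1}}\|\le e^{-cT_k/k^2}\|w_{t_k}\|\quad\text{for all large }k.$$
It follows that $\|w_{t_k}\|\le e^{-c't_k/k^2}$ for all large $k$.

On the event $\|w_{t_k}\|<k^{-A-1}$, Lemma 6(a) shows that the norm exceeds $k\|w_{t_k}\|$ during the $k$-th interval with conditional probability at most $k^{-2}+T_k\epsilon^k$. This is summable. A second application of Borel–Cantelli proves (a), since $k_t$ is of order $\log t$.

(b) Choose $\delta>0$ with $\mu(|b|>2\delta)>1-\gamma$. Then $\sum_t\mu(|b|>2\delta)^{k_t}=\infty$. By independence, almost surely infinitely many batches consist entirely of samples with $|b|>2\delta$. At each such time, either $\|w_t\|>\delta$ or $\|w_{t+1}-w_t\|\ge\eta\delta$. So $w_t$ does not converge to $0$.

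(c) Start at a point $v\ne0$ with $\Gamma(v)>\gamma$. The chain never moves with probability $\prod_t\big(1-(1-\Gamma(v))^{k_t}\big)$. This is positive because $\sum_kT_k(1-\Gamma(v))^k<\infty$. ∎

#### 7.2.3 Low dimensions

**Proposition 1.**

(a) Let $d=1$ and let $x=\pm1$ be uniform. Independently of $x$, let the label rule be $y=0$ with probability $1-\epsilon$ and $y=x$ with probability $\epsilon$. For all $\epsilon,\gamma\in(0,1)$ and all sufficiently small $\eta$, MKL-SGD with schedule (3) and $w_0=1$ stays above $1/2$ forever with positive probability.

(b) Let $1\le d\le10$. For each sample draw an independent uniform point $(z_1,z_2)\in\mathbb S^{10}\subset\mathbb R^d\times\mathbb R^{11-d}$, and replace $(x,y)$ by $\big((\|z_1\|x,z_2),\,\|z_1\|y\big)$. The new problem satisfies Assumptions 1–2 with target $(w^*,0)$, and has the same $\epsilon$ and $\beta$.

*Proof.* (a) Choose $N$ with $(1-\epsilon)^N<1-\gamma$, and let $\eta\le1/(8N)$. Split time into blocks of length $B=\lceil1/\eta\rceil$. The block starting at $t$ contains $N$ or more entirely clean batches with probability at most $\binom BN(1-\epsilon)^{Nk_t}$. These events are independent, and their probabilities are summable and less than one. So with positive probability none occurs.

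While $w_t>1/2$,
$$1-w_{t+1}=(1-\eta)(1-w_t)+\eta\,\mathbf 1\{\text{the batch is entirely clean}\}.$$
Suppose $1-w_t\le1/4$ at the start of a block with fewer than $N$ such batches. Then $1-w_t\le3/8$ throughout the block, and at its end $1-w_t\le\frac1{4e}+\frac18<\frac14$. Induction over blocks proves (a).

(b) The direction of $z_1$ is uniform and independent of $z_2$, so Assumption 1 holds with the same $K$. The new corruption is $\|z_1\|b$. Since $\mathbb E\|z_1\|^{-\alpha}<\infty$ for $\alpha<1$, Assumption 2 holds.

The new residual at $(w,v)$ is $\|z_1\|r+\langle z_2,v\rangle$. For $v=0$ it vanishes with probability $\Gamma(w)$. For $v\ne0$, condition on the original sample and on the direction of $z_2$. Almost surely the residual then vanishes for at most one value of $\|z_2\|/\|z_1\|$. This ratio has a continuous law, so the consensus of $(w,v)$ is zero. ∎
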